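\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\Double}{\textsc{Double}}
\newcommand{\Visit}{\textsc{Visit}}

\title{Dynamic PageRank in Directed Graphs: Simpler Proofs\\
of the Bounds for Explicit Maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jayaram, {\L}\k{a}cki, Mitrovi\'c, Onak and Sankowski (ICALP 2024) determined
the cost of explicitly maintaining approximate PageRank in a directed graph that
only gains edges or only loses edges, for a constant jumping probability. We
give short, self-contained proofs of the three theorems that make up this
characterization.

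Both lower bounds come from one lemma, which uses only the linear equation that
defines PageRank. On $\Theta(n)$ updates, a constant-factor approximation needs
total time $n^{2-O(1/\log\log n)}$. An additive ($L_1$) error $\alpha$ needs
total time $n\cdot(1/\alpha)^{\Omega(\log\log n)}$, provided that $\alpha$ is
below a constant and $1/\alpha=n^{o(1/\log\log n)}$.

The matching upper bound $O(m)+n\cdot(1/\alpha)^{O(\log\log n)}$, for
$\alpha\le1/2$ and $m=n^{O(1)}$ edges, is attained by a randomized algorithm
that keeps one counter and occasionally recomputes from scratch. It stores no
random walks and also works against an adaptive adversary.
\end{abstract}

\section{Introduction}

PageRank~\cite{BP} scores the vertices of a directed graph by the stationary
distribution $\pi$ of a random walk that, at every step, restarts at a uniformly
random vertex with probability $\eps$. A dynamic algorithm maintains PageRank
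\emph{explicitly} if its memory holds an estimate $\tpi\in\mathbb{R}^n$ after
every update. Such an algorithm pays at least one unit of time whenever an entry
of $\tpi$ changes. The updates are either all insertions (the \emph{incremental}
setting) or all deletions (the \emph{decremental} setting). We call $\tpi$ an
\emph{additive $\alpha$ approximation} if $\|\tpi-\pi\|_1\le\alpha$, and a
\emph{factor-$\kappa$ approximation} if $\pi_v/\kappa<\tpi_v\le\kappa\pi_v$ for
every vertex $v$.

Bahmani, Chowdhury and Goel~\cite{BCG} maintained a multiplicative approximation
efficiently when the edges arrive in random order, and asked about adversarial
orders. Lofgren~\cite{Lof} found an order on which their algorithm is slow.
Jayaram et al.~\cite{JLMOS} then showed that every explicit algorithm is slow on
some order, and gave matching upper and lower bounds for additive approximation.
The purpose of this paper is to prove these three results more simply.

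\subsection{Our contributions}

Throughout, $n$ is the number of vertices and $m$ is the number of edges that
are ever present. The jumping probability $\eps\in(0,1)$ is fixed, and hidden
constants may depend on it. As in the hard instances of~\cite{JLMOS}, loops and
parallel edges are allowed. Section~\ref{sec:ext} removes the parallel edges and
carries both lower bounds over to deletions.

\subsubsection{Additive Approximation}

The first two statements are Theorems 1.1 and 1.2 of~\cite{JLMOS}. The second is
proved there for an oblivious adversary.

\begin{theorem}\label{thm:add}
Let $\alpha=\alpha(n)$ satisfy $\alpha\le(1-\eps)^4/40$ and
$1/\alpha=n^{o(1/\log\log n)}$. For all large $n$, there is a sequence of
$\Theta(n)$ insertions into the empty $n$-vertex graph on which explicitly
maintaining an additive $\alpha$ approximation takes total time
$n\cdot(1/\alpha)^{\Omega(\log\log n)}$.
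\end{theorem}

\begin{theorem}\label{thm:alg}
Let $0<\alpha\le1/2$ and $m=n^{O(1)}$. In the incremental and in the decremental
setting, there is a randomized algorithm that, with high probability, explicitly
maintains an additive $\alpha$ approximation in total time
$O(m)+n\cdot(1/\alpha)^{O(\log\log n)}$. This holds even if each update is
chosen after seeing the earlier outputs.
\end{theorem}

The statements in~\cite{JLMOS} leave the upper limits on $\alpha$ implicit.
Theorem~\ref{thm:add} needs one, since the uniform vector is always within
$2(1-\eps)$ of $\pi$. The proof in~\cite{JLMOS} requires a tree of depth at
least one, which amounts to $\alpha\le(1-\eps)^6/101$, so our range contains
theirs. In Theorem~\ref{thm:alg}, the limit $\alpha\le1/2$ only serves to absorb
logarithmic factors, and $m=n^{O(1)}$ is automatic without parallel edges.

The earlier algorithm repairs a family of stored random walks after each update.
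This calls for search trees over the walks, resampling procedures, and a proof
that resampling preserves the distribution. We need none of these. We leave
$\tpi$ untouched until a counter crosses a threshold, and then recompute it.

\subsubsection{Multiplicative Approximation}

\begin{theorem}\label{thm:mult}
For all large $n$ and all $2\le\kappa\le n^{1/4}$, there is a sequence of
$\Theta(n)$ insertions into the empty $n$-vertex graph on which explicitly
maintaining a factor-$\kappa$ approximation takes total time at least
$n^{2-O(1/\log\log n)}/\kappa^4$. In particular, for $\kappa=2$, a single
sequence forces total time $\Omega(n^{2-\delta})$ and amortized time
$\Omega(n^{1-\delta})$ for every constant $\delta>0$.
\end{theorem}

The last sentence is Theorem 1.3 of~\cite{JLMOS}, which answered the question
of~\cite{BCG}.

Our instance keeps three earlier ideas. A tree that is fed by $\Theta(n)$
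vertices and revealed in depth-first order is due to Lofgren~\cite{Lof}.
Geometrically growing edge multiplicities, and a star that turns one change into
many, are due to Jayaram et al.~\cite{JLMOS}.

The simplification lies in how PageRank is made to \emph{fall}.
In~\cite{JLMOS}, consecutive leaves feed two different stars, and a star loses
its PageRank because the next leaf draws it away. For a multiplicative gap, the
newest leaf must therefore outweigh all earlier leaves together. Their proof
arranges this with multiplicities that grow by a factor of $\log^2n$, an estimate
of how the mass is shared among the leaves, and a separate account of the mass
created inside the tree.

We let each leaf switch itself off, by adding edges that lead away from the
star. Leaves are then never compared, so one star and plain doubling suffice.
The rise in PageRank is read off a single path, and the fall follows from
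$\sum_v\pi_v=1$. The same two inequalities give both lower bounds.

\subsection{Related Work}

Our algorithm is assembled from known ingredients. Estimating PageRank by the
endpoints of random walks is standard~\cite{ALNO}. The perturbation estimate in
Lemma~\ref{lem:correct} is a form of the stability bound of Ng, Zheng and
Jordan~\cite{NZJ}. Truncating walks and paying one harmonic sum per step is the
idea behind the analysis in~\cite[Section 5]{JLMOS}, and such sums already occur
in~\cite{Lof}. Batch recomputation for $L_1$ error is announced, without a
stated rule or bound, in the abstract of a talk by {\L}\k{a}cki~\cite{Lac}. What
we supply is a rule and a short count of the recomputations it causes.

More recent work treats other guarantees. Haeupler and Paramonov~\cite{HP}
maintain random walks against an adaptive adversary, and bound each resulting
estimate from above in terms of the largest PageRank that the vertex has had.
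Peng, Sachdeva, Yang and Zhao~\cite{PSYZ} prove a conditional lower bound for
querying the stationary distribution of a fully dynamic, fast-mixing directed
graph. Their instance, like ours, has edges leading back to a root. We know of no
proof of the three results above other than the one in~\cite{JLMOS}. That paper
also analyzes undirected graphs and the ForwardPush algorithm, which we do not
revisit.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lb} proves
Theorems~\ref{thm:add} and~\ref{thm:mult}. Section~\ref{sec:alg}, which can be
read independently, proves Theorem~\ref{thm:alg}.

\section{Preliminaries}\label{sec:prelim}

Let $q=1-\eps$, let $\log$ denote the binary logarithm, and let $\deg(v)$ be the
out-degree of $v$, counted with multiplicity. As in~\cite{JLMOS}, PageRank is
considered only for graphs in which all out-degrees are positive. It is the
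unique probability vector $\pi$ such that
\begin{equation}\label{eq:pr}
  \pi_v=\frac{\eps}{n}+q\sum_{\text{edges }u\to v}\frac{\pi_u}{\deg(u)}
  \qquad\text{for every vertex }v.
\end{equation}
In particular, $\pi_v\ge\eps/n$. Our hard sequences start from the empty graph,
but we require nothing of the algorithm until every vertex has an outgoing edge.

\section{Lower Bounds}\label{sec:lb}

The instance depends on integers $t$, $d$ and $s$ with
\begin{equation}\label{eq:par}
  t\ge4,\qquad d\ge1,\qquad 2^t\,t^d\le n,\qquad 1\le s\le n/4.
\end{equation}

\paragraph{The Graph.}
Choose a root $r$, a center $c$, and a set $S$ of $s$ further vertices. For each
$x\in S$, insert $c\to x$ and the loop $x\to x$. For each
$v\notin S\cup\{c\}$, including $r$ itself, insert $v\to r$.

\paragraph{Update Sequence.}
The operation $\Double(v,w)$ doubles the out-degree of $v$ by inserting
$\deg(v)$ copies of the edge $v\to w$. The remaining updates are those made by
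the call $\Visit(r,d)$.

\begin{quote}
\begin{tabbing}
\quad\=\quad\=\hspace{6.5cm}\=\kill
$\Visit(v,k)$:\\
\>\textbf{if} $k>0$, repeat $t$ times:\\
\>\>choose an unvisited vertex $w\notin S\cup\{c\}$\\
\>\>$\Double(v,w)$, then $\Visit(w,k-1)$\\
\>\textbf{if} $k=0$:\\
\>\>$\Double(v,c)$\>(ends at a \emph{high moment})\\
\>\>repeat $t-1$ times: $\Double(v,r)$\>(ends at a \emph{low moment})
\end{tabbing}
\end{quote}

The recursion tree has $t^d$ leaves. Each gives a high moment followed by a low
moment, and these $t^d$ time intervals are disjoint. Fewer than $2t^d\le n/8$
vertices are visited. Hence we never run out of vertices, and at least
$n-n/4-1-n/8\ge n/2$ of them keep the edge to $r$ as their only outgoing edge.
Every visited vertex is doubled $t$ times and ends with out-degree $2^t$. So
$\Visit(r,d)$ inserts fewer than $2t^d2^t\le2n$ edges, and the whole sequence has
length $\Theta(n)$.

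\begin{lemma}\label{lem:main}
Let $A=q(q/2)^{d+2}$ and $B=2/(\eps2^t)$. Every $x\in S$ satisfies
\[
  \pi_x\ge\frac1n+\frac As\quad\text{at high moments},\qquad
  \pi_x\le\frac1n+\frac Bs\quad\text{at low moments}.
\]
\end{lemma}

\begin{proof}
At $x$, equation~\eqref{eq:pr} reads $\pi_x=\eps/n+q\pi_x+q\pi_c/s$. Thus
$\pi_x=1/n+q\pi_c/(\eps s)$, and it suffices to bound $\pi_c$.

Consider a high moment. At least $n/2$ vertices point only to $r$, so
$\pi_r\ge q\cdot(n/2)\cdot(\eps/n)=\eps q/2$. Let $r=v_0,v_1,\dots,v_d$ be the
vertices on the recursion stack, and let $v_{d+1}=c$. The latest doubling of
$v_i$ was $\Double(v_i,v_{i+1})$, so half of its edges lead to $v_{i+1}$.
By~\eqref{eq:pr}, $\pi_{v_{i+1}}\ge(q/2)\pi_{v_i}$. Hence
$\pi_c\ge\eps(q/2)^{d+2}$.

At a low moment, each in-neighbor of $c$ has $2^t$ outgoing edges, exactly one
of which leads to $c$. The entries of $\pi$ sum to $1$, so~\eqref{eq:pr} gives
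$\pi_c\le\eps/n+2^{-t}\le2\cdot2^{-t}$.
\end{proof}

It remains to choose the parameters.

\subsection{Lower Bound for Additive Approximation}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Take $t=\lfloor\frac12\log n\rfloor$ and $s=\lfloor n/4\rfloor$, and let $d$ be
the largest integer for which $A\ge5\alpha$. Since $\alpha\le q^4/40$, we have
$d\ge1$ and $d=\Theta(\log(1/\alpha))$. Therefore
$t^d=(1/\alpha)^{\Theta(\log\log n)}=n^{o(1)}$. For large $n$,
condition~\eqref{eq:par} holds and $B=O(n^{-1/2})\le\alpha$.

By Lemma~\ref{lem:main}, each $\pi_x$ with $x\in S$ drops by at least
$4\alpha/s$ between a high moment and the next low moment. If $\tpi_x$ is the
same at both moments, then its two errors add up to at least $4\alpha/s$. All
errors at the two moments add up to at most $2\alpha$, so at least $s/2$ entries
change. The total number of changes is at least
$t^ds/2=n\cdot(1/\alpha)^{\Omega(\log\log n)}$.
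\end{proof}

\subsection{Lower Bound for Multiplicative Approximation}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Put $L=2\log n/\log\log n$ and $\lambda=(2/q)^{L+3}=n^{O(1/\log\log n)}$. Take
\[
  t=\lceil\log(3\kappa^2\lambda/\eps)\rceil,\qquad
  d=\lfloor\log_t(n/2^t)\rfloor,\qquad
  s=\lfloor n/2^t\rfloor.
\]
For large $n$ we have $t\ge L\ge\sqrt{\log n}$ and $2^t\le n^{1/2+o(1)}$,
so~\eqref{eq:par} holds. Moreover $d\le\log n/\log t\le L$, which gives
$A\ge1/\lambda$.

Let $x\in S$. By Lemma~\ref{lem:main} and $1/n\le1/(s2^t)$,
\[
  \pi_x\ge\frac1{\lambda s}\quad\text{at high moments},\qquad
  \pi_x\le\frac{3}{\eps s2^t}\le\frac1{\kappa^2\lambda s}
  \quad\text{at low moments}.
\]
So $\tpi_x>1/(\kappa\lambda s)$ at every high moment, and
$\tpi_x\le1/(\kappa\lambda s)$ at every low moment. Each of the $t^d$ leaves
thus forces $s$ changes, for a total of
\[
  s\,t^d\ge\frac{n}{2\cdot2^t}\cdot\frac{n}{t\,2^t}
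  \ge\frac{n^{2-O(1/\log\log n)}}{\kappa^4}.\qedhere
\]
\end{proof}

\subsection{Extensions}\label{sec:ext}

\paragraph{Deletions.}
Undoing $\Visit(r,d)$ in reverse order passes through the same graphs. Both
bounds therefore hold in the decremental setting.

\paragraph{Randomized algorithms.}
Suppose that the estimate is valid at each fixed time with probability at least
$2/3$. It is then valid at both moments of a given leaf with probability at least
$1/3$, so both bounds hold for the expected running time.

\paragraph{Graphs without parallel edges.}
Both proofs have $t\ge10$ for large $n$. In the case $k>0$, replace
$\Double(v,w)$ as follows. Choose $\deg(v)$ unvisited vertices
$z\notin S\cup\{c,w\}$, mark them as visited, and insert $v\to z$ and $z\to w$
for each. In the case $k=0$, replace the last $t-1$ doublings by $2^t-2$ edges
from $v$ to distinct vertices outside $S\cup\{c,r\}$. No parallel edges remain.

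At most $2^tt^d/(t-1)\le n/9$ vertices $z$ are used. There are still $\Theta(n)$
insertions, and at least $n/2$ vertices still point only to $r$. Each $z$ has
out-degree $2$, so a level of the recursion now loses a factor $(q/2)^2$, and
Lemma~\ref{lem:main} holds with $A=q(q/2)^{2d+2}$. Theorem~\ref{thm:mult} follows
with $\lambda=(2/q)^{2L+3}$. Theorem~\ref{thm:add} follows for
$\alpha\le q^5/80$, which still contains the range treated in~\cite{JLMOS}.

\section{Additive Approximation by Recomputation}\label{sec:alg}

Let $\mu$ be the uniform distribution, written as a row vector, and let $P_{vw}$
be the fraction of the edges out of $v$ that lead to $w$. Then~\eqref{eq:pr}
becomes
\begin{equation}\label{eq:series}
  \pi=\eps\mu+q\pi P,\qquad\text{that is,}\qquad
  \pi=\sum_{k\ge0}\eps q^k\mu P^k.
\end{equation}
Arithmetic operations have unit cost. We keep the outgoing edges of each vertex
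in an array, and locate an edge to be deleted by a pointer or a hash table.
Updating the graph and sampling an outgoing edge then take constant amortized
time. Put $\eta=\eps\alpha/5$.

\paragraph{Recomputation.}
Start a walk at a uniformly random vertex, and stop it with probability $\eps$
before each step. By~\eqref{eq:series}, its endpoint has distribution $\pi$. To
\emph{recompute}, run $N=\lceil Cn\ln n/(\eps\eta^2)\rceil$ independent walks and
let $\tpi$ be the empirical distribution of their endpoints. Since
$\pi_v\ge\eps/n$, Chernoff bounds show that
\begin{equation}\label{eq:est}
  |\tpi_v-\pi_v|\le\eta\pi_v\qquad\text{for all }v,
\end{equation}
and that the walks take $O(N/\eps)$ steps in total, except with probability
$2n^{1-C/3}+e^{-N/4}$. The random bits are fresh, so this is true conditionally
on all earlier events, even against an adaptive adversary. We recompute at most
$m+1$ times. For a large enough constant $C$, all recomputations therefore
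succeed with high probability. We assume this from now on. The rest of the
analysis is deterministic.

\paragraph{The Algorithm.}
The execution is divided into \emph{phases}, each of which begins with a
recomputation. Let $\deg_0(v)$ be the out-degree of $v$ at the start of the
current phase. The algorithm keeps the counter
\[
  D=\sum_v\tpi_va_v,\qquad\text{where}\qquad
  a_v=\frac{|\deg(v)-\deg_0(v)|}{\max\{\deg(v),\deg_0(v)\}}\in[0,1].
\]
An update changes one term of $D$. If it makes $D>\eta$, the phase is
\emph{completed}, and a new one starts at once with $D=0$.

\begin{lemma}\label{lem:correct}
After each update is processed, $\tpi$ is an additive $\alpha$ approximation.
\end{lemma}

\begin{proof}
Let $\pi,P$ refer to the start of the phase, and $\pi',P'$ to the current graph.
By~\eqref{eq:series},
\[
  \pi-\pi'=q\pi(P-P')+q(\pi-\pi')P'.
\]
As $P'$ is stochastic, this gives $\eps\|\pi-\pi'\|_1\le\|\pi(P-P')\|_1$. The old
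and new sets of edges out of $v$ are nested, so the uniform distributions on them
are at $L_1$ distance $2a_v$. Row $v$ of $P-P'$ thus has norm at most $2a_v$.
Since $\pi_v\le2\tpi_v$ by~\eqref{eq:est}, and $D\le\eta$,
\[
  \|\tpi-\pi'\|_1\le\eta+\frac2\eps\sum_v\pi_va_v
  \le\eta+\frac{4D}\eps\le\frac{5\eta}\eps=\alpha.\qedhere
\]
\end{proof}

To count the phases, we bound all the PageRank vectors, up to a small remainder,
by one vector that does not depend on time.

\begin{lemma}\label{lem:phases}
Let $H=\sum_{i=1}^m1/i$ and $\ell=\lceil\eps^{-1}\ln(4/\eta)\rceil$. At most
$4H^\ell/\eta$ phases are completed.
\end{lemma}

\begin{proof}
The updates are all insertions or all deletions. We can therefore list the edges
that ever leave $v$ so that those present at any time form a prefix of the list.
Give the $i$th edge weight $1/i$, and let $Q_{vw}$ be the total weight of the
edges from $v$ to $w$. The rows of $Q$ sum to at most $H$. Whenever the $i$th
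edge is present we have $\deg(v)\ge i$, so $P\le Q$ entrywise at all times. Let
\[
  b=\sum_{k<\ell}\eps q^k\mu Q^k,\qquad\text{so that}\qquad
  \|b\|_1\le H^{\ell-1}.
\]

Consider a completed phase, with $\pi$ taken at its start and $a_v$ at its end.
The first $\ell$ terms of the series~\eqref{eq:series} sum to at most $b$
entrywise. The other terms have total mass $q^\ell\le\eta/4$. Using
$\tpi_v\le2\pi_v$ and $a_v\le1$, we get
\[
  \frac\eta2<\frac D2\le\sum_v\pi_va_v\le\sum_vb_va_v+\frac\eta4.
\]
So $\sum_vb_va_v>\eta/4$ for every completed phase.

If the degree of $v$ moves between $i$ and $j\ge i$ during a phase, in either
direction, then $a_v=(j-i)/j\le\sum_{h=i+1}^j1/h$. Degrees are monotone, so the
values $a_v$ of all phases add up to at most $H$. Summed over all completed
phases, $\sum_vb_va_v$ is therefore at most $H\|b\|_1\le H^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
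Correctness is Lemma~\ref{lem:correct}. Maintaining the graph and the counter
takes $O(m)$ time. Starting a phase takes $O(n\alpha^{-2}\log n)$ time. Since
$H=O(\log n)$ and $\ell=O(\log(1/\alpha))$, Lemma~\ref{lem:phases} bounds the
number of phases by $(1/\alpha)^{O(\log\log n)}$. Finally, $\alpha\le1/2$ gives
$\log n\le(1/\alpha)^{\log\log n}$, so the total time is
$O(m)+n\cdot(1/\alpha)^{O(\log\log n)}$.
\end{proof}

\end{document}
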